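# PREDICTION AND OPTIMIZATION WITHOUT PURITY IN REPEATED GAMES WITH PUBLIC RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

Nachbar (1997) showed that, in many repeated games, a player who can learn to predict every strategy in a neutral set has no best response in that set. His argument needs the set to contain pure versions of its randomizing members, and later solutions of the grain of truth problem drop that requirement. This paper restores the conflict, with no purity assumption, in two-player discounted games where infinitely many public coins are tossed each period. Suppose the set contains the strategies that follow a coin and is closed under copying and relabeling actions, reordering the current coins, mixing, and switching by finite automata. Then, at any discount factor and for small $\varepsilon$, a player who can predict the set finds in it no strategy that is $\varepsilon$-optimal after every history, unless he has a dominant strategy in the repeated game. If the set is also closed under boundedly many subroutine calls, the same holds when the players misread each current coin independently with any probability below one half. If the coins are read without error and only finite reorderings are required, prediction and approximate optimization are compatible in every game.

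KEYWORDS: Repeated games, rational learning, grain of truth, public randomization.

## 1. INTRODUCTION

### 1.1. *Overview*

KALAI AND LEHRER (1993) PROVED that Bayesian optimizers who learn to predict the path of a repeated game come to play an approximate Nash equilibrium. To make this an explanation of equilibrium, one wants a broad set of strategies with two properties. A player should be able to learn to predict any member of the set, and he should have a best response that is itself a member. Nachbar (1997) called the members *conventional* and proved that, in many games, no neutral set has both properties.

One part of his definition of neutrality is not a symmetry. It requires each randomizing conventional strategy to have a conventional pure strategy in its support. Call this *purity*. When players have finitely many possible observations each period, giving up purity is enough to remove the conflict. Leike, Taylor, and Fallenstein (2016) construct a learnable set that contains all computable strategies and its own best responses. It is tempting to conclude that the conflict was caused by an unwarranted insistence on pure strategies.

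This paper shows that the conclusion depends on the finiteness of observations. Give the players a standard public randomization device, and require the conventional set to be symmetric with respect to the device and closed under mixing. Then the conflict returns, however the players randomize.

Subsections 1.2 and 1.3 describe the results and the main idea, and Subsection 1.4 discusses earlier work. Section 2 gives definitions and Section 3 the results. The longer proofs are in the Appendix.

### 1.2. *An Informal Exposition*

#### 1.2.1. *The Role of Purity*

Nachbar builds from a pure strategy $\sigma$ an opposing strategy, its *twin*, that finds out what $\sigma$ is about to do and makes that action a mistake. If $\sigma$ is conventional then so is the twin. A player who learns to predict the twin therefore wants to abandon $\sigma$.

If $\sigma$ randomizes, a twin that consults it sees only a sample of its behavior. The twin's mixed action then varies continuously with that of $\sigma$, and a fixed point theorem supplies a strategy that is a best reply to its own twin. With finitely many observations one can do this for countably many twins at once.

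A public randomization device changes the space in which the fixed point must be found. Behavior in a single period is now a measurable function of the signal. I exhibit twins for which there is not even an approximate fixed point in that space.

#### 1.2.2. *Conventional Strategies*

The device is a sequence of fair coins, such as the binary digits of a uniform random number. The coins do not affect payoffs, and nothing in the game distinguishes one ordering of them from another.

I assume that following a coin is conventional, and that a strategy stays conventional when its actions are relabeled, when the other player copies it, or when it reads the current coins in a different order. I also assume that one may choose among finitely many conventional strategies by a private lottery or by a finite automaton. Such a set is called *coin-neutral*. None of these operations rounds a probability.

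#### 1.2.3. *The Main Results*

Suppose that player 1 has no dominant strategy in the repeated game. Theorem 1 shows that every strategy in a coin-neutral set has a twin in the set against which it falls short of a best reply by a fixed amount, at regular intervals, forever. The twin consults the strategy at most once per period. This statement does not mention beliefs, so it applies to learning rules of every kind.

It follows that, for small $\varepsilon$, a player who can predict all conventional strategies has no conventional strategy that is $\varepsilon$-optimal after every history. This holds at every discount factor. For an impatient player with no weakly dominant stage action, it is enough to require prediction and optimization along the paths generated by his own strategy.

The proof of Theorem 1 uses the fact that both players see the coins exactly. Theorem 2 shows, by a different argument, that the conflict does not depend on this. Each player may misread each current coin with any probability below one half. The twin must then be allowed to consult the strategy a bounded number of times per period.

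#### 1.2.4. *Extensions and Limits*

The losses guaranteed by the two theorems are small constants. With exact observation and repeated consultation they can be nearly as large as possible: in Matching Pennies, the twin is almost perfectly predictable and the strategy does almost no better than chance (Proposition 4).

The reorderings in Theorem 1 must be allowed to move infinitely many coins. Otherwise a single conventional set reconciles prediction and approximate optimization in all games (Proposition 5). Thus the theorems say nothing against the constructions for finitely many observations. Nor do they assert that play fails to converge. Like Nachbar's theorem, they rule out a particular explanation of convergence.

### 1.3. *An Example*

Consider one period of Matching Pennies, with actions $\pm1$. Player 1 wants to match, and $m$ is his expected action. A twin that consults him and reverses the answer has expected action $-m$. This defeats $m=1$ and $m=-1$, but $m=0$ is a best reply to it.

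Now arrange the public coins on an infinite tree with three branches at each node, so that each node carries a number uniform on $[-1,1]$. Write $x$ for the labeled tree, $\theta$ for the number at its root, and $x_1,x_2,x_3$ for its three subtrees. Each subtree could itself have been the signal. With probability $1/4$ let the twin choose an action with mean $\theta$. Otherwise let it pick a subtree at random, ask what player 1 would do on seeing that subtree, and do the opposite. Its expected action is

$$\tfrac14\big(\theta-m(x_1)-m(x_2)-m(x_3)\big).$$

Since $\theta$ is independent of the other terms, this is almost never zero. Player 1 can no longer make himself indifferent. To be a best reply, $m$ must take the values $\pm1$, and $m(x)$ must oppose the majority of $m(x_1),m(x_2),m(x_3)$.

But the majority of three independent copies of a function is more sensitive to noise than the function itself. So no measurable $m$ satisfies this condition, even approximately. Proposition 2 makes the argument precise and replaces the passage to a subtree by reorderings of the coins.

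### 1.4. *Remarks on the Literature*

#### 1.4.1. *On Rational Learning*

Nachbar (2005) extends the 1997 theorem to approximate optimization by means of a stronger purity condition. Foster and Young (2001) obtain a different impossibility, for exact optimizers who are uncertain of each other's payoffs. The present results need neither purity nor exact optimization. They do not contain Nachbar's, since they use the device and closure properties that he does not assume.

Noguchi (2015) constructs priors that lead smooth approximate optimizers to approximate equilibrium. Norman (2022) shows that convergence needs only optimal play to be learnable. Both are consistent with what follows.

The results that bear most directly on the present question use the reflective oracles of Fallenstein, Taylor, and Christiano (2015). Leike, Taylor, and Fallenstein (2016) and Wyeth, Hutter, Leike, and Taylor (2025) obtain learnable sets that are closed under subroutine calls and contain their own best responses. These sets also contain strategies that asymptotically best respond, in mean, to every member. Theorems 1 and 2 show that neither feature can be kept when the finite observation set is replaced by infinitely many coins.

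#### 1.4.2. *On Measurable Equilibria and Fixed Points*

Simon (2003), Hellman (2014), and Simon and Tomkowicz (2018) construct Bayesian games without measurable equilibria. The last of these is the closest antecedent of Proposition 2. It forces nearly pure behavior to follow a parity rule on a tree, and shows that no measurable function does so. I borrow that plan. Batu, Simon, and Tomkowicz (2021) study related rules for group actions. Here the rule must arise from a mixture of reordered copies of one strategy. I use a majority rule, a comparison of correlated copies in the manner of Aldous and Bandyopadhyay (2005), and a form of Kesten's (1959) bound for free groups.

Proposition 3 rests instead on the failure of approximate fixed point theorems for Lipschitz maps in infinite dimensions (Lin and Sternfeld (1985)). Its map adapts the path construction of Hirsch, Papadimitriou, and Vavasis (1989). The twin evaluates the map with the convolution tests of Blum, Luby, and Rubinfeld (1993) and Håstad (2001). Proposition 4 draws on the connection between noise sensitivity and hardness amplification (O'Donnell (2004)).

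## 2. SOME BACKGROUND ON REPEATED GAMES

### 2.1. *Basic Definitions*

The action sets $A_1,A_2$ are finite. Player 1 has payoff $u:A_1\times A_2\to[0,1]$, extended linearly to mixed actions, and discount factor $\delta\in[0,1)$. Definitions and negative results are stated for player 1. The same statements hold for player 2.

Each period begins with a fresh *signal* $\omega\in\Omega=\{-1,1\}^{\mathbb N}$ of independent fair coins. Player $i$ observes $\omega^i$, obtained by reversing each coin with probability $p\in[0,1/2)$, independently across coins and players. The players then choose actions $a\in A_1$ and $b\in A_2$ simultaneously, and $(\omega,a,b)$ is made public. The case $p=0$ is the usual public randomization device.

A *history* $h$ is a finite sequence of such triples, and $h_t$ is the history of the first $t$ periods. A *strategy* of player $i$ is a Borel map $(h,\omega^i)\mapsto\sigma(h,\omega^i)\in\Delta(A_i)$. Let $\sigma^\circ$ be the strategy of player 1 that always randomizes uniformly.

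For strategies $\sigma$ of player 1 and $\tau$ of player 2, let $V(\sigma,\tau\mid h)$ be player 1's expected discounted payoff after $h$. It is evaluated before the next signal and multiplied by $1-\delta$. The *shortfall* of $\sigma$ is

$$\Lambda(\sigma,\tau\mid h)=\sup_{\sigma'}V(\sigma',\tau\mid h)-V(\sigma,\tau\mid h).$$

### 2.2. *Beliefs*

A *belief* of player 1 is a strategy $\beta$ of player 2, read as a forecasting rule. A prior on countably many strategies gives the belief that averages them with their posterior weights. No restriction is placed on $\beta$ in the negative results.

### 2.3. *Prediction*

When player 2 uses $\tau$, the *forecast error* after $h$ is

$$e(h)=\mathbb E\,\big\|\,\mathbb E[\beta(h,\omega^2)-\tau(h,\omega^2)\mid\omega]\,\big\|_{TV}.$$

This is the total variation distance between the true and the forecast distributions of the next triple $(\omega,a,b)$.

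DEFINITION 1: Player 1 *learns to predict* under $(\sigma,\tau)$ if:

1. for each $t$, the law of $h_t$ under $(\sigma,\tau)$ is absolutely continuous with respect to its law under $(\sigma,\beta)$;
2. $T^{-1}\sum_{t<T}e(h_t)\to0$ almost surely under $(\sigma,\tau)$.

Condition 2 asks only for accuracy on average. The positive results below give more. They use the theorem of Blackwell and Dubins (1962): if the law of the whole path under $(\sigma,\tau)$ is absolutely continuous with respect to its law under $(\sigma,\beta)$, then the two conditional laws of the future merge in total variation, almost surely under $(\sigma,\tau)$. This applies in particular when the prior gives $\tau$ positive weight.

### 2.4. *Optimization*

DEFINITION 2: A strategy $\sigma$ is a *sequential $\varepsilon$-best response* to $\beta$ if $\Lambda(\sigma,\beta\mid h)\le\varepsilon$ for every $h$. It is a *uniform $\varepsilon$-best response* if, for each $t$, this holds at almost every $h_t$ under $(\sigma,\beta)$.

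The second notion is Nachbar's. The next lemma, proved in the Appendix, transfers optimality from an accurate belief to the truth.

LEMMA T: *For all $\sigma,\tau,\beta$, every $L\ge1$, and every history $h$ of length $t$,*

$$\Lambda(\sigma,\tau\mid h)\le\Lambda(\sigma,\beta\mid h)+2\delta^L+2|A_1|^{L-1}\,\mathbb E_{\sigma^\circ,\tau}\Big[\sum_{l=0}^{L-1}e(h_{t+l})\,\Big|\,h\Big].$$

## 3. THE CONFLICT WITHOUT PURITY

### 3.1. *Conventionality and Neutrality*

Let $\hat\Sigma_i$ be the set of conventional strategies of player $i$, and let $\hat\Sigma=\hat\Sigma_1\times\hat\Sigma_2$.

DEFINITION 3: $\hat\Sigma$ is *coin-neutral* if the following hold for all $i,j\in\{1,2\}$.

1. *Actions.* If $\sigma\in\hat\Sigma_i$ and $g:A_i\to A_j$, then the strategy that draws $a$ from $\sigma$ and plays $g(a)$ is in $\hat\Sigma_j$.
2. *Reordering.* If $\sigma\in\hat\Sigma_i$ and $\pi$ is a computable permutation of the coins, then $(h,\omega)\mapsto\sigma(h,\pi\omega)$ is in $\hat\Sigma_i$.
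3. *Mixing.* $\hat\Sigma_i$ is closed under pointwise convex combinations with rational weights.
4. *Following a coin.* For any two actions, possibly equal, $\hat\Sigma_i$ contains the strategy that plays one or the other according to the first coin currently observed.
5. *Switching.* If a finite automaton reads the past action profiles, and each of its states names a member of $\hat\Sigma_i$, then the strategy that follows the member currently named is in $\hat\Sigma_i$.

Property 1 is the consequence of symmetry, invariance, and consistency that Nachbar uses in his Proposition 2. Property 2 is the counterpart, for the current signal, of his invariance under translations of the input history.

DEFINITION 4: A *program* uses a strategy $\sigma$ of player 1 as a subroutine a fixed number $N$ of times. Given a history $h$ and an observation, it forms $N$ signals. Each coin of these signals is computed, by a fixed algorithm, from finitely many observed coins and private fair coins. The program draws an action from $\sigma(h,\cdot)$ at each signal, independently. Its output is a function of these actions and of a fixed finite set of observed and private coins.

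$\hat\Sigma$ is *closed under programs* if every program with outputs in $A_2$, applied to any $\sigma\in\hat\Sigma_1$, gives a member of $\hat\Sigma_2$.

There are countably many operations in Definitions 3 and 4. Every countable set of strategies therefore lies in a countable set that is coin-neutral and closed under programs.

### 3.2. *Conventional Prediction and Conventional Optimization*

DEFINITION 5: *Conventional Prediction* holds for $\beta$ if player 1 learns to predict under every $(\sigma,\tau)\in\hat\Sigma$. *Conventional $\varepsilon$-Optimization* holds for $\beta$ if $\hat\Sigma_1$ contains a sequential $\varepsilon$-best response to $\beta$.

On a countable set, any prior with full support gives Conventional Prediction. So the closure properties are no obstacle to prediction by itself.

### 3.3. *Main Results*

For $y\in\Delta(A_2)$ let $u^*(y)=\max_a u(a,y)$. Let $\bar u$ and $\underline u$ be the largest and smallest values of $u^*$, so that $\underline u$ is the minmax payoff.

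CONDITION D: There is an action $a^*$ such that, for all $a\ne a^*$ and all $b$,

$$(1-\delta)\,[u(a^*,b)-u(a,b)]\ge\delta\,(\bar u-\underline u).$$

Condition D fails at every discount factor if player 1 has no weakly dominant action, meaning no action that is a best reply to every $b$. It also fails in the Prisoner's Dilemma when $\delta$ is large enough.

The first step reduces any game in which D fails to the guessing problem of Subsection 1.3. For bounded functions $m,z$ on $\Omega$ with $|m|\le1$, define the *gap*

$$G(m,z)=\mathbb E\,[\,|z|-mz\,]\ge0.$$

Note that $|G(m,z)-G(m,z')|\le2\,\mathbb E|z-z'|$. Write $\tilde z(\omega^1)=\mathbb E[z(\omega^2)\mid\omega^1]$, so that $\tilde z=z$ when $p=0$. Given $\chi:A_1\to\{-1,1\}$ and a strategy $\sigma$, let $m_h(\omega)$ be the mean of $\chi$ under $\sigma(h,\omega)$.

Fix an integer $L$ and mixed actions $y^+$, $y^-$, and $q(a,b)$ of player 2. For $z\in[-1,1]$ put $y_z=\frac{1+z}2y^++\frac{1-z}2y^-$. A *trial strategy* divides time into blocks of $L$ periods. In the first period of a block, after history $h$, it plays $y_{z_h(\omega^2)}$, where $z_h(\omega^2)\in[-1,1]$ is called its *index*. If the actions in that period are $(a,b)$, it plays $q(a,b)$ for the rest of the block.

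PROPOSITION 1: *Suppose that D fails. There are $\chi$ and $k>0$ with the following property. For each $\eta>0$ there are rational mixed actions $y^\pm,q(a,b)$ such that, whenever $4\delta^L\le\eta$,*

$$\Lambda(\sigma,\tau\mid h)\ge k\,G(m_h,\tilde z_h)-\eta$$

*for every $\sigma$, every trial strategy $\tau$, and every $h$ that precedes a block. If player 1 has no weakly dominant action, the same $\chi$ and $k$ serve for all $\delta\le1/2$.*

The next two propositions construct indices that keep the gap away from zero. All three proofs are in the Appendix.

PROPOSITION 2: *There are coins $i_1,\dots,i_n$ and computable permutations $\pi_1,\dots,\pi_N$ such that, for every Borel $m:\Omega\to[-1,1]$, the function*

$$z(\omega)=\frac14\sum_{l=1}^n2^{-l}\omega_{i_l}-\frac3{4N}\sum_{l=1}^Nm(\pi_l\omega)$$

*satisfies $G(m,z)\ge10^{-6}$.*

PROPOSITION 3: *For each $p<1/2$ there is $\kappa>0$ such that, for each $\chi$, some program with outputs $\pm1$ has the following property. For every $\sigma$ and $h$, its expected output $z_h(\omega^2)$ satisfies $G(m_h,\tilde z_h)\ge\kappa$.*

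THEOREM 1: *Let $p=0$ and let $\hat\Sigma$ be coin-neutral. The constants below do not depend on $\hat\Sigma$.*

1. *Fix any $\delta$ at which D fails. There are $c>0$ and $L$ such that each $\sigma\in\hat\Sigma_1$ has a twin $\tau\in\hat\Sigma_2$ with $\Lambda(\sigma,\tau\mid h)\ge c$ at every history whose length is a multiple of $L$. For $\varepsilon\le c/4$, no belief satisfies both Conventional Prediction and Conventional $\varepsilon$-Optimization.*
2. *If D holds, then always playing $a^*$ is a sequential best response to every belief. If also $\hat\Sigma_2$ is countable, some belief satisfies both properties with $\varepsilon=0$.*
3. *If player 1 has no weakly dominant action, there are $\bar\delta,\varepsilon>0$ such that the following holds for $\delta<\bar\delta$. Whenever $\sigma\in\hat\Sigma_1$ is a uniform $\varepsilon$-best response to $\beta$, player 1 fails to learn to predict under $(\sigma,\tau)$ for some $\tau\in\hat\Sigma_2$.*

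THEOREM 2: *If $\hat\Sigma$ is coin-neutral and closed under programs, all three conclusions hold for every $p<1/2$, with constants that depend on $p$.*

PROOF OF THEOREMS 1 AND 2: For statement 1, take $\chi$ and $k$ from Proposition 1. For Theorem 1 let $z_h$ be the function that Proposition 2 associates with $m_h$, and put $\kappa=10^{-6}$. For Theorem 2 take $z_h$ and $\kappa$ from Proposition 3. Put $c=k\kappa/2$, choose $L$ with $4\delta^L\le c$, and apply Proposition 1 with $\eta=c$. The trial strategy $\tau$ with index $z_h$ satisfies $\Lambda(\sigma,\tau\mid h)\ge c$ before every block.

To see that $\tau$ is conventional, fix $b,b'\in A_2$. Consider the strategy that plays $b$ with probability $(1+z_h)/2$ and $b'$ otherwise. In Theorem 2 it is given by a program. In Theorem 1 it is the following rational mixture:

- with weight $2^{-l}/4$, play $b$ if coin $i_l$ shows $1$ and $b'$ otherwise;
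- with weight $3/(4N)$, draw $a$ from $\sigma(h,\pi_l\omega)$, and play $b$ if $\chi(a)=-1$ and $b'$ otherwise;
- with the remaining weight, play $b$ and $b'$ with equal probability.

This mixture is conventional by Properties 1–4. In either case, mixing over $(b,b')$ with weights $y^+(b)y^-(b')$ shows that playing $y_{z_h}$ is conventional. So is each constant strategy $q(a,b)$. A finite automaton can record the position in the block and the block's first action profile, so $\tau\in\hat\Sigma_2$ by Property 5.

Suppose that $\sigma$ is a sequential $(c/4)$-best response to $\beta$. By Lemma T, before every block,

$$\mathbb E_{\sigma^\circ,\tau}\Big[\sum_{l=0}^{L-1}e(h_{t+l})\,\Big|\,h_t\Big]\ge\frac{c}{8|A_1|^{L-1}}.\tag{1}$$

The strong law for bounded martingale differences gives

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}e(h_t)\ge\frac{c}{8L|A_1|^{L-1}}$$

almost surely under $(\sigma^\circ,\tau)$. Since $\sigma^\circ$ is conventional, Conventional Prediction fails.

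For statement 2, note that against any opposing strategy the optimal continuation payoff lies in $[\underline u,\bar u]$. Under D, therefore, $a^*$ attains the maximum in the Bellman equation after every history and observation. Always playing $a^*$ is thus optimal, and it is conventional. Any prior with full support on $\hat\Sigma_2$ gives prediction.

For statement 3, $c$ can be chosen independently of $\delta\le1/2$. Put $\bar\delta=\min\{1/2,c/4\}$, $\varepsilon=c/4$, and $L=1$. If condition 1 of Definition 1 holds under $(\sigma,\tau)$, then $\Lambda(\sigma,\beta\mid h_t)\le\varepsilon$ almost surely under that profile. Lemma T then gives $e(h_t)\ge c/8$ for all $t$, so condition 2 fails. *Q.E.D.*

REMARK 1: The set of all strategies is coin-neutral. Statements 1 and 2 therefore show that D holds exactly when player 1 has a *dominant strategy*, one that is a best response to every opposing strategy.

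REMARK 2: Suppose that $\sigma$ always gives every action positive probability, as a logit response does. Then uniform optimization suffices in statement 1. Conventional Prediction makes the law of $h_t$ under $(\sigma^\circ,\tau)$ absolutely continuous with respect to its law under $(\sigma^\circ,\beta)$, and hence under $(\sigma,\beta)$. So (1) still holds almost surely.

### 3.4. *Extensions*

#### 3.4.1. *The Size of the Loss*

I have not tried to optimize the constants above. The next result shows that the conflict need not be slight. In Matching Pennies a player can always match with probability $1/2$, so its bounds are the strongest possible.

PROPOSITION 4: *Consider Matching Pennies with $p=0$. For each $\eta>0$ there is a program with the following property. For every $\sigma$ and after every history, $\sigma$ matches the resulting twin with probability at most $1/2+\eta$, while some other strategy matches it with probability at least $1-\eta$.*

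#### 3.4.2. *Finite Reorderings*

The device, mixing, and switching do not produce the conflict by themselves.

PROPOSITION 5: *Let $p=0$, and require Property 2 only for permutations that move finitely many coins. There are a countable set with Properties 1–5 and a belief for each player, all depending only on the action sets, such that Conventional Prediction and Conventional $\varepsilon$-Optimization hold for both players, for all payoffs, all discount factors, and all $\varepsilon>0$.*

The proof is the fixed point argument behind reflective oracles, applied to strategies that read only the first $t$ coins in period $t$. It works because the players share an ordering of the coins, up to finite changes. Theorem 1 shows that this restriction cannot be lifted.

## APPENDIX

PROOF OF LEMMA T: Fix any $\sigma'$. After a history $h'$, the laws of the next triple under $(\sigma',\tau)$ and $(\sigma',\beta)$ are at distance $e(h')$. Coupling them period by period shows that the laws of the $L$ periods after $h$ are at distance at most $\mathbb E_{\sigma',\tau}[\sum_{l<L}e(h_{t+l})\mid h]$.

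Given $h$, the law of $h_{t+l}$ under $(\sigma',\tau)$ has density at most $|A_1|^l$ with respect to its law under $(\sigma^\circ,\tau)$. Payoffs lie in $[0,1]$, and later periods have total weight $\delta^L$. Hence

$$|V(\sigma',\tau\mid h)-V(\sigma',\beta\mid h)|\le\delta^L+|A_1|^{L-1}\,\mathbb E_{\sigma^\circ,\tau}\Big[\sum_{l<L}e(h_{t+l})\,\Big|\,h\Big].$$

Apply this to both terms of the shortfall. *Q.E.D.*

PROOF OF PROPOSITION 1: I first choose $q$ so that the matrix

$$U(a,b)=(1-\delta)u(a,b)+\delta u^*(q(a,b))$$

has no weakly dominant row. If $u$ has none, take $q$ constant.

Otherwise let $a^*$ be weakly dominant for $u$. Since D fails, there are $a'\ne a^*$ and $b'$ with

$$0\le(1-\delta)[u(a^*,b')-u(a',b')]<\delta(\bar u-\underline u).$$

In particular $\bar u>\underline u$, so $|A_2|\ge2$. Choose $q$ so that $u^*(q(a,b))$ equals $\bar u$ at $(a',b')$ and at $(a^*,b)$ for $b\ne b'$, and equals $\underline u$ elsewhere. Then $a^*$ is the unique best row of $U$ in each column $b\ne b'$, and $a'$ beats it in column $b'$. So no row is weakly dominant.

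The function $\varphi(y)=\max_aU(a,y)$ is convex and piecewise linear. If it were affine, a row optimal at an interior $y$ would be optimal everywhere. So there are $y^\pm$ such that $z\mapsto\varphi(y_z)$ has one-sided slopes $s_-<s_+$ at zero.

Let $s_a$ be the slope of $z\mapsto U(a,y_z)$. Put $\chi(a)=1$ if $s_a\ge(s_-+s_+)/2$ and $\chi(a)=-1$ otherwise, and put $k=(s_+-s_-)/4$. We have

$$U(a,y_z)\le\varphi(y_0)+s_az,\qquad\varphi(y_z)\ge\varphi(y_0)+\max\{s_-z,s_+z\}.$$

When $\chi(a)z<0$, the difference is thus at least $2k|z|$. In all cases,

$$\varphi(y_z)-U(a,y_z)\ge k\,(|z|-\chi(a)z).\tag{2}$$

Replace $y^\pm$ and $q$ by rational approximations that change each $U(a,y_z)$ by at most $\eta/4$. Then (2) holds with an error of at most $\eta/2$.

Given $\omega^1$, the first action of a trial strategy in a block has law $y_{\tilde z_h}$. Hence

$$V(\sigma,\tau\mid h)\le\mathbb E\,U(\sigma(h,\omega^1),y_{\tilde z_h})+\delta^L.$$

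A player who chooses the best row of $U$ and then best replies to $q(a,b)$ earns at least $\mathbb E\,\varphi(y_{\tilde z_h})-\delta^L$. Subtracting, and using (2) and $2\delta^L\le\eta/2$, gives the bound.

If $u$ has no weakly dominant row, then $U$ is $(1-\delta)u$ plus a constant. One can then take $y^\pm$ and $\chi$ from $u$, and half of the $k$ for $u$ serves for all $\delta\le1/2$. *Q.E.D.*

The next two proofs use the following observation.

LEMMA R: *Let $F=\theta+w$, where $w$ is bounded and $\theta$ is uniform on $[-1,1]$ and independent of $w$. If $|m|\le1$, then $\mathbb E|\operatorname{sign}F-m|\le3\sqrt{G(m,F)}$.*

PROOF: We have $|F|-mF=|F|\,|\operatorname{sign}F-m|$ and $\Pr(|F|\le s)\le s$. So the left side is at most $G(m,F)/s+2s$ for every $s>0$. Let $s$ tend to $\sqrt{G(m,F)}$. *Q.E.D.*

I also use a standard fact about noise. Let $x$ be a countable family of independent labels, and obtain $x'$ by redrawing each label independently with probability $r$. The operator $T_rf(x)=\mathbb E[f(x')\mid x]$ multiplies the degree $d$ part of the orthogonal (Hoeffding) decomposition of $f$ by $(1-r)^d$. Thus $T_r$ and $I-T_r$ are positive semidefinite, and $\mathbb E[f(x)f(x')]$ is continuous in $r$.

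PROOF OF PROPOSITION 2: *Step 1: the tree.* Let $x,\theta,x_1,x_2,x_3$ be as in Subsection 1.3. I claim that for every measurable $m$ with values in $[-1,1]$,

$$G(m,F)>10^{-5},\qquad\text{where }F(x)=\theta-\sum_{j=1}^3m(x_j).\tag{3}$$

Put $f=\operatorname{sign}F$ and $\eta=\mathbb E|f-m|$. By Lemma R it suffices to show that $\eta>1/100$. Suppose not.

Write $f_j=f(x_j)$ and $f^*=\operatorname{sign}(\theta-f_1-f_2-f_3)$. Almost surely,

$$f^*=-\tfrac12(f_1+f_2+f_3-f_1f_2f_3).$$

The functions $f$ and $f^*$ differ only if $\theta$ lies between $\sum_jm(x_j)$ and $\sum_jf_j$. This has probability at most $3\eta/2$, so $\mathbb E|f-f^*|\le3\eta$.

Let $\mu=\mathbb Ef$. Then $\mathbb Ef-\mathbb Ef^*=\mu(5-\mu^2)/2$, and therefore $|\mu|\le3\eta/2$.

The correlation $C=\mathbb E[f(x)f(x')]$ equals $1$ at $r=0$ and $\mu^2<1/2$ at $r=1$. Choose $r$ so that $C=1/2$. The pairs $(x_j,x_j')$ are independent copies of $(x,x')$, so

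$$\mathbb E[f^*(x)f^*(x')]=\tfrac14\big(3C+6\mu^2-6C\mu^2+C^3\big)=\tfrac{13}{32}+\tfrac34\mu^2.$$

This differs from $C$ by at most $2\,\mathbb E|f-f^*|\le6\eta$. Hence $3/32\le6\eta+\frac34\mu^2<0.07$, a contradiction.

*Step 2: permutations.* Let $\Gamma$ be the free group on generators $g_1,\dots,g_K$. Divide the coins, computably, into two infinite families. The first supplies the binary digits of the labels of $x$. The second, $\xi$, is indexed by $\Gamma$. Write $\omega=(x,\xi)$.

For $j=1,2,3$, let $\zeta_j$ be a computable permutation that moves the $j$th subtree onto the whole tree, and moves all other coins onto the positions indexed by $\Gamma$. The tree part of $\zeta_j\omega$ is then $x_j$. Let $g_l$ act on $\omega$ by translating the indices of $\xi$ on the left. Given $m:\Omega\to[-1,1]$, put

$$Pm(\omega)=\frac1K\sum_{l=1}^Km(g_l\omega),\qquad\bar m(x)=\mathbb E[m\mid x].$$

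I claim that

$$\|Pm-\bar m\|_2\le2/\sqrt K.\tag{4}$$

For fixed $x$, expand $m-\bar m$ in the orthonormal functions $\prod_{i\in S}\xi_i$, with $S\subset\Gamma$ finite and nonempty. Since $\Gamma$ is torsion-free, it acts freely on these sets. It is therefore enough to show that the sum of the left translations by $K$ free generators has norm at most $2\sqrt K$ on $\ell^2(\Gamma)$.

Let $\phi\in\ell^2(\Gamma)$, and let $\phi_l$ be its restriction to reduced words that begin with $g_l^{-1}$. The $\phi_l$ are orthogonal, so

$$\Big\|\sum_lg_l\phi_l\Big\|\le\sum_l\|\phi_l\|\le\sqrt K\|\phi\|.$$

The vector $g_l(\phi-\phi_l)$ is supported on words that begin with $g_l$. These $K$ vectors are orthogonal, so their sum also has norm at most $\sqrt K\|\phi\|$. This proves (4).

Take the $N=3K$ permutations $g_l\zeta_j$, and let $i_1,i_2,\dots$ be the coins at the root, so that $\theta=\sum_l2^{-l}\omega_{i_l}$. Let $F=\theta-\sum_j\bar m(x_j)$. Permutations preserve the law of $\omega$, so (4) gives

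$$\mathbb E|4z-F|\le2^{-n}+6/\sqrt K.$$

Since $F$ depends only on $x$, $G(m,F)=G(\bar m,F)$. By (3),

$$4G(m,z)>10^{-5}-2\big(2^{-n}+6/\sqrt K\big).$$

Choose $n$ and $K$ large. *Q.E.D.*

PROOF OF PROPOSITION 3: Index the coins by the integers, and put $\theta=\sum_{l\ge1}2^{-l}\omega_{-l}$. The twin will behave as if it followed a randomly chosen coin. The lottery will depend on which coins player 1 follows.

*Step 1: a map with no approximate fixed point.* For a sequence $\alpha=(\alpha_n)_{n\ge0}$ in $[-1,1]$, put

$$\ell(\alpha)=\max\Big\{0,\sup_{|n-n'|\ge2}\min\{\alpha_n,\alpha_{n'}\}\Big\},\qquad R(\alpha)_n=(\alpha_n-\ell(\alpha))^+.$$

Let $\mathcal C$ be the set of sequences in $[0,1]$ that vanish outside some pair of adjacent indices. The map $R$ takes values in $\mathcal C$, fixes each point of $\mathcal C$, and is 2-Lipschitz in the supremum norm.

For $v\in\mathcal C$ let $|v|=\sum_nv_n$. Let $v^\rightarrow$ be $v$ moved one index up. Let $v^\leftarrow$ be $v$ moved one index down, with any mass at $0$ staying there. Let $o$ be the unit mass at $0$.

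Define $\lambda_0,\dots,\lambda_3$ on $[0,\infty)$ by $\lambda_j(i/16)=\mathbf 1\{i=j\}$ for $i=0,\dots,3$, linear between these points and constant beyond $3/16$. Put

$$\Phi(v)=\lambda_0(|v|)\,o+\frac{\lambda_1(|v|)\,v^\leftarrow+\lambda_2(|v|)\,v+\lambda_3(|v|)\,v^\rightarrow}{|v|}.\tag{5}$$

For $j\ge1$ the ratios $\lambda_j(s)/s$ extend continuously to $s=0$, which gives $\Phi(0)=o$. Each $\Phi(v)$ is a probability vector.

The map $R\Phi$ has no fixed point in $\mathcal C$. There are three cases.

- *$|v|<1/16$.* If $v$ vanishes outside index $0$, then $R\Phi(v)=o\ne v$. Otherwise $\Phi(v)$, and hence $R\Phi(v)$, vanishes at the highest index in the support of $v$.
- *$1/16\le|v|\le3/16$.* Either $\Phi(v)$ is supported on $\{0,1\}$, or it consists of three consecutive entries $ss'$, $s(1-s')+(1-s)s'$, and $(1-s)(1-s')$, with $s,s'\in[0,1]$. The outer two have product at most $1/16$, so $\ell(\Phi(v))\le1/4$. In either event $|R\Phi(v)|\ge1/4>|v|$.
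- *$|v|>3/16$.* Then $R\Phi(v)=v^\rightarrow/|v|$, whose support differs from that of $v$.

For $v$ supported on $\{n,n+1\}$, the distance $\|v-R\Phi(v)\|_\infty$ is a continuous function of $(v_n,v_{n+1})\in[0,1]^2$. It is the same function for all $n\ge3$. By compactness there is $\gamma>0$ with

$$\|v-R\Phi(v)\|_\infty\ge\gamma\qquad\text{for all }v\in\mathcal C.\tag{6}$$

*Step 2: the ideal twin.* Write $m=m_h$. Put $\alpha_n=\mathbb E[m\,\omega_n]$ for $n\ge0$, and let

$$v=R(\alpha),\qquad w=\sum_{n\ge0}\Phi(v)_n\,\omega_n,\qquad F=\theta+w.$$

Since $|w|\le1$, averaging $\operatorname{sign}F$ over $\theta$ gives $w$. Hence $\mathbb E[\omega_n\operatorname{sign}F]=\Phi(v)_n$ for $n\ge0$. By Lemma R,

$$\|\alpha-\Phi(v)\|_\infty\le3\sqrt{G(m,F)}.$$

Applying $R$ and using (6) gives $G(m,F)\ge\gamma^2/36$.

Because $F$ is linear in the coins, $\tilde F=(1-2p)^2F$. So if $\mathbb E|z-F/2|\le\eta$, then

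$$G(m,\tilde z)\ge(1-2p)^2\gamma^2/72-2\eta.$$

It remains to show that a program can achieve any such accuracy, uniformly in $m$.

*Step 3: the program.* Call a uniformly bounded quantity $Q(m,\omega)$ *estimable* if, for each $\eta>0$, some program with numerical outputs has mean absolute error at most $\eta$ for every $m$. The mean is taken over $\omega$ and the program's own randomness.

The expected output of a program, given $\omega$, is estimable, since one can average independent runs. Uniform limits of estimable quantities are estimable. So are continuous functions of finitely many of them. Clearly $\theta$, each coin, and $\alpha_0$ are estimable.

Put $\alpha_n=0$ for $n<0$. I first show that, for $d\ge2$ and integers $i_1,\dots,i_d$, the sums

$$\sum_{n\in\mathbb Z}\alpha_{n+i_1}\cdots\alpha_{n+i_d}\,\omega_n\qquad\text{and}\qquad\sum_{n\in\mathbb Z}\alpha_{n+i_1}\cdots\alpha_{n+i_d}\tag{7}$$

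are estimable. By shifting a signal and privately retossing its negatively indexed coins, one call returns a sign whose mean is a function $f_j$ with Fourier coefficients $\hat f_j(\{n\})=\alpha_{n+i_j}$.

Draw private uniform signals $x^1,\dots,x^{d-1}$, and a private sequence $\nu$ of independent signs with mean $2^{-l}$. Let $x^d$ be the coordinatewise product $\omega\nu x^1\cdots x^{d-1}$. Call $f_j$ at $x^j$ for each $j$ and multiply the answers. By the convolution formula, the expected output is

$$\sum_S2^{-l|S|}\prod_{j=1}^d\hat f_j(S)\prod_{n\in S}\omega_n,$$

where $S$ ranges over finite sets of coins. By Parseval's identity, $\sum_S\prod_j|\hat f_j(S)|\le1$.

The point $1/2$ is isolated in $\{0\}\cup\{1,1/2,1/4,\dots\}$. So there is a polynomial $\sum_lc_ls^l$ within $\eta$ of the indicator of $1/2$ on this set. The corresponding combination of expected outputs is within $\eta$ of the first sum in (7), for every $\omega$. Using the signal with all coins equal to $1$ in place of $\omega$ gives the second sum.

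Next let $\psi$ be continuous on $[-1,1]^2$ and zero near the origin. Approximate $\psi(s,s')/(s^2+s'^2)$ uniformly by polynomials. Since $\sum_n\alpha_n^2\le1$, it follows from (7) that

$$\sum_n\psi(\alpha_n,\alpha_{n+1})\,\omega_{n+i}\qquad\text{and}\qquad\sum_n\psi(\alpha_n,\alpha_{n+1})\tag{8}$$

are estimable for each integer $i$.

Now consider $\ell=\ell(\alpha)$. Fix $\eta\in(0,1)$, and let $s$ range over the positive multiples of $\eta$ up to $2$. Let $\psi_s$ be zero up to $s$, one from $s+\eta$, and linear between. By (8), the quantity

$$Y_s=\Big(\sum_n\psi_s(\alpha_n)\Big)^2-\sum_n\psi_s(\alpha_n)^2-2\sum_n\psi_s(\alpha_n)\psi_s(\alpha_{n+1})$$

is estimable. It is the sum of $\psi_s(\alpha_n)\psi_s(\alpha_{n'})$ over $|n-n'|\ge2$. So it is zero if $\ell\le s$ and at least one if $\ell>s+\eta$. Hence $\eta\sum_s\min\{1,Y_s\}$ is within $2\eta$ of $\ell$, and $\ell$ is estimable. So is $v_0=(\alpha_0-\ell)^+$.

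Finally, take a continuous partition of unity $(\phi_s)$ on $[0,1]$ subordinate to the intervals $(s-3\eta,s)$. If $\phi_s(\ell)>0$, then $(\alpha_n-s)^+$ differs from $v_n$ by at most $3\eta$, and does so in at most two coordinates. Thus

$$\sum_s\phi_s(\ell)\sum_n(\alpha_n-s)^+\omega_{n+i}$$

is an estimable quantity within $6\eta$ of $\sum_nv_n\omega_{n+i}$. The latter is therefore estimable. The same argument without the coins applies to $|v|$.

By (5), $w$ is a continuous function of $|v|$, $v_0$, $\omega_0$, $\omega_{-1}$, and the sums $\sum_nv_n\omega_{n+i}$ for $i=-1,0,1$. So $F/2$ is estimable. The required program rounds its estimate to a dyadic number in $[-1,1]$ and outputs a sign with that mean. With enough accuracy, $\kappa=(1-2p)^2\gamma^2/144$ works. *Q.E.D.*

PROOF OF PROPOSITION 4: Let the actions be $\pm1$, and let $m$ be the expected action of $\sigma$ after $h$. Arrange the coins on a tree $x$ with $d$ branches at each node and subtrees $x_1,\dots,x_d$. Each label consists of a fair sign and $d$ independent uniform numbers in $[-1,1]$. With root label $(s,\theta_1,\dots,\theta_d)$, put

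$$f(x)=s\prod_{j=1}^d\operatorname{sign}\big(m(x_j)-\theta_j\big).$$

A program can estimate each $m(x_j)$ by repeated calls, and each $\theta_j$ from finitely many coins. Since $\theta_j$ is uniform and independent of $x_j$, the program can output $f(x)$ with probability at least $1-\eta/2$, uniformly in $m$. Playing $f(x)$ matches it with that probability. It remains to choose $d$ so that $|\langle m,f\rangle|\le\eta$ for every $m$.

Let $\Delta(r)=\mathbb E|m(x)-m(x')|$, where $x'$ is obtained by redrawing labels with probability $r$. Then $\Delta(0)=0$. The function $\Delta$ is continuous, as one sees by approximating $m$ by functions of finitely many labels. Conditioning on whether the root is redrawn gives

$$\langle f,T_rf\rangle=(1-r)(1-\Delta(r))^d.$$

Fix $\alpha\in(0,1)$. Choose $r$ with $\Delta(r)=\alpha$, or $r=1$ if there is none. In both cases $\langle f,T_rf\rangle\le(1-\alpha)^d$, and

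$$\langle m,(I-T_r)m\rangle=\tfrac12\,\mathbb E\,(m(x)-m(x'))^2\le\alpha.$$

The Cauchy–Schwarz inequality for the forms $T_r$ and $I-T_r$ gives

$$|\langle m,f\rangle|\le|\langle m,T_rf\rangle|+|\langle m,(I-T_r)f\rangle|\le(1-\alpha)^{d/2}+\sqrt\alpha.$$

Choose $\alpha$ small and then $d$ large. *Q.E.D.*

PROOF OF PROPOSITION 5: Call a strategy *coarse* if, for each $t$, it depends on the signal of period $t$ only through its first $t$ coins. The coarse strategies of a player form a countable product of simplices.

Let $n$ index the tuples consisting of a player, a rational payoff function, a rational discount factor $\delta_n$, and a rational $\varepsilon_n>0$. A *term* is a finite expression built from symbols $\sigma_n$ and the strategies in Property 4, using the operations in Properties 1, 2, 3, and 5. There are countably many terms. The permutations in a term $P$ move only the first $N_P$ coins, for some $N_P\ge1$.

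Given a family $\boldsymbol\sigma=(\sigma_n)$ of coarse strategies, let $P(\boldsymbol\sigma)$ be the strategy that $P$ denotes. Let $P'(\boldsymbol\sigma)$ randomize uniformly before period $N_P$ and follow $P(\boldsymbol\sigma)$ from then on. It is coarse and depends continuously on $\boldsymbol\sigma$ in the product topology.

Give each player a prior with fixed positive weights on the strategies $P'(\boldsymbol\sigma)$ of his opponent. The resulting belief is coarse. It is continuous in $\boldsymbol\sigma$, because the uniform strategy has positive weight and so bounds the likelihood of each history away from zero.

Let $Q_n(h,\omega,a)$ be the optimal continuation payoff from choosing $a$ against this belief, under the preferences indexed by $n$. It is coarse, and discounting makes it continuous in $\boldsymbol\sigma$. Let $\sigma_n'$ choose $a$ with probability proportional to

$$\Big(Q_n(h,\omega,a)-\max_{a'}Q_n(h,\omega,a')+(1-\delta_n)\varepsilon_n\Big)^+.$$

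Each action it uses loses at most $(1-\delta_n)\varepsilon_n$ in the Bellman equation. Summing the discounted losses shows that $\sigma_n'$ is a sequential $\varepsilon_n$-best response.

The map $\boldsymbol\sigma\mapsto\boldsymbol\sigma'$ is a continuous self-map of a countable product of simplices. It has a fixed point by the Schauder–Tychonoff theorem. At a fixed point, let the conventional strategies be all the $P(\boldsymbol\sigma)$.

This set has Properties 1–5, with Property 2 restricted as stated, and it contains every $\sigma_n$. Continuation payoffs are continuous in the payoff function and the discount factor, uniformly over strategies and histories. So Conventional $\varepsilon$-Optimization holds for all real parameters and every $\varepsilon>0$.

Finally, fix any strategy of a player. The law of play against $P(\boldsymbol\sigma)$ is at most a constant multiple of the law against $P'(\boldsymbol\sigma)$. That in turn is at most a constant multiple of the law under his belief. The theorem of Blackwell and Dubins gives Conventional Prediction. *Q.E.D.*
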